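# A BERRY–ESSEEN THEOREM FOR THE POSTERIOR OF A DIRICHLET PROCESS FROM QUANTAL RESPONSE DATA

Claude

*Autonomous unpublished manuscript*

Bhattacharya proved that the random parameter vector of a Dirichlet process posterior, given $N$ quantal responses, is asymptotically normal. He assumed fixed doses, a prior mass $M$ proportional to $N$, and response counts within order $N^{1/2}$ of their prior expectations. We give finite-sample bounds which need none of these assumptions. For arbitrary doses and responses, the posterior law of $F(x)$ is within $C\varepsilon/\sigma$, in total variation, of an explicit normal law with standard deviation $\sigma$. Here $C$ is absolute, and $\varepsilon$ is the largest ratio of the fitted probability of a cell to its prior mass. A Wasserstein bound is proved for the random parameter vector. Suppose that the true distribution is comparable with the prior mean and that the doses avoid its tails. Then $F(x)$ is asymptotically normal at the doses for all designs if $M^2/N\to\infty$, and for evenly spread designs if $M\le N$ and $M^3/(N\log^2N)\to\infty$.

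*Subject classifications.* Primary 62E20, 62C10; secondary 60F05, 62G20.

*Key words and phrases.* Dirichlet process mixtures, quantal response data, posterior normality, Stein's method, effective resistance.

**1. Introduction.** In a quantal bioassay, a subject responds to a dose $x$ with probability $F(x)$, where $F$ is an unknown distribution function. Suppose that $N_j$ subjects receive the dose $x_j$, where $x_1<\cdots<x_r$, and that $m_j$ of them respond while $n_j=N_j-m_j$ do not. Put $N=\sum N_j$. We give $F$ the Dirichlet process prior of Ferguson (1973), with a parameter measure $\alpha$ of total mass $M$.

By Antoniak (1974), the posterior is a mixture of Dirichlet processes. The probabilities of the cells between doses therefore have a multivariate beta law $\mathrm{Be}(\nu)$ whose parameter vector $\nu$ is random. Ammann (1984) obtained posterior Laplace transforms, and Gelfand and Kuo (1991) gave a sampling algorithm. For a fixed prior, Ghosal and van der Vaart (2007) proved contraction at the rate $(\log N/N)^{1/3}$ under regularity conditions. Normal limits are known under right censoring (Kim and Lee (2004)), and Berry–Esseen bounds are known for priors of large mass (Zhang, Feng and Hu (2024)).

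For quantal data, the closest result known to us is Theorem 3 of Bhattacharya (1981). He derived the asymptotic normality of $\nu$ from diffusion limits of $r$ Markov chains. There $r$ is fixed, all cell masses and all $N_j$ are proportional to $N$, and each $m_j$ is within order $N^{1/2}$ of its prior expectation. No error bound is given. General bounds for the Laplace approximation, such as that of Katsevich (2023), allow the dimension to grow. They require, however, an interior mode and a squared dimension small compared with the sample size. Our posterior density is unbounded as soon as an interior cell has prior mass below one, and we wish to allow $r=N$.

In Section 2 we establish an exact integration by parts formula for the posterior (Theorem 1). It is centered at the maximizer $\hat F$ of a concave function, and its kernel is the Green function of an electrical network whose resistances are affine in $F$. In Section 3 we deduce that
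$$d_{TV}\big(F(x_j),\,\mathcal N(\hat F_j,\sigma_j^2)\big)\le C\varepsilon/\sigma_j$$
under the posterior, with $\varepsilon$ and $\sigma_j$ as in (3) below (Theorem 2). The constant is the same for all $r$, $N$, $\alpha$ and responses. Theorem 2 also covers linear combinations, and Theorem 3 treats $\nu$.

Section 4 evaluates the bounds. Under conditions on the prior, the dose range and the responses, the error is $O((M+N)^{1/2}/M)$ for every design, and $O((N/M^3)^{1/4})$ for evenly spread designs with $M\le N$ (Theorem 4). Remark 2 recovers Bhattacharya's limit theorem. Remark 3 shows that both orders are attained by a contrast of three values of $F$.

Stein's method with a chosen vector field was applied to posterior functionals by Rosa (2026), in white noise and histogram models. The use of an inverse Hessian as a Stein kernel is due to Fathi (2019), and our kernel is the inverse Hessian of a potential of the type introduced by Guillemin (1994). The variational principles for networks are classical (Lyons and Peres (2016), Chapter 2). The work here lies in bounding the divergence and the fluctuations of the kernel uniformly over all data sets.

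**2. An exact identity for the posterior.** Let $a_1,\dots,a_{r+1}$ be the $\alpha$-masses of the cells $(-\infty,x_1],(x_1,x_2],\dots,(x_r,\infty)$. Throughout, $a_l>0$ for all $l$, while $N_j=0$ is allowed. Write
$$F_j=F(x_j),\quad F_0=0,\quad F_{r+1}=1,\quad \theta_l=F_l-F_{l-1},\quad S=M+N.$$
On $\Omega=\{0<F_1<\cdots<F_r<1\}$, the vector $F=(F_1,\dots,F_r)$ has posterior density proportional to $e^{H}/\prod_l\theta_l$, where
$$H(F)=\sum_l a_l\log\theta_l+\sum_j\{m_j\log F_j+n_j\log(1-F_j)\}.\tag{1}$$

The function $H$ is strictly concave and tends to $-\infty$ at the boundary, so it has a unique maximizer $\hat F$. A hat on any function of $F$ will denote its value at $\hat F$. Lagrange's condition is
$$\frac{a_l}{\hat\theta_l}+\sum_{j\ge l}\frac{m_j}{\hat F_j}+\sum_{j<l}\frac{n_j}{1-\hat F_j}=S,\qquad 1\le l\le r+1.\tag{2}$$
These are the self-consistency equations of Turnbull (1976), with the prior counted as data. Define
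$$Z=F-\hat F,\qquad \Sigma=\{-\nabla^2H(\hat F)\}^{-1},\qquad \sigma_j^2=\Sigma_{jj},\qquad \varepsilon=\max_l\hat\theta_l/a_l.\tag{3}$$
Vectors $u\in\mathbb R^r$ other than distribution functions are extended by $u_0=u_{r+1}=0$, and $\Delta u_l=u_l-u_{l-1}$. The $t$th coordinate vector is $\mathbf 1_t$. We write $E$ for posterior expectation and $\|\cdot\|$ for the posterior $L^2$ norm. In Sections 2 and 3, $C$ denotes absolute constants.

Rewrite (1) as $\sum_e w_e\log L_e$, omitting terms with $w_e=0$. We call the indices $e$ *edges*. An edge is either a cell, with $L_e=\theta_l$, or a *data edge* at a dose $j$, with $L_e=F_j$ or $1-F_j$. Put
$$b_e=\nabla L_e,\qquad \varepsilon_e=\hat L_e/w_e,\qquad R_e=\varepsilon_eL_e,\qquad Q=\sum_e b_eb_e^T/R_e,\qquad G=Q^{-1}.$$
Note that $\varepsilon$ is the maximum of $\varepsilon_e$ over cells only. Explicitly,
$$u^TQu=\sum_l\frac{(\Delta u_l)^2}{\tau_l}+\sum_j\mu_ju_j^2,\qquad \tau_l=\varepsilon_l\theta_l,\qquad \mu_j=\frac{m_j}{\hat F_jF_j}+\frac{n_j}{(1-\hat F_j)(1-F_j)}.\tag{4}$$
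Since $w_e/L_e-w_e/\hat L_e=-b_e^TZ/R_e$, we have exactly
$$\nabla H=-QZ,\qquad \hat G=\Sigma.\tag{5}$$

To invert $Q$, start from $A_0=B_{r+1}=0$ and $A'_1,B'_{r+1}>0$, and set
$$A_l=A_{l-1}+\tau_lA'_l,\qquad A'_{j+1}=A'_j+\mu_jA_j,$$
$$B_{l-1}=B_l+\tau_lB'_l,\qquad B'_j=B'_{j+1}+\mu_jB_j.$$
Then $A,A'$ are nondecreasing and $B,B'$ are nonincreasing. The quantity
$$A'_lB_l+A_lB'_l=A'_lB_{l-1}+A_{l-1}B'_l$$
does not depend on $l$, and we normalize it to be 1. Substitution in (4) shows that $G_{tj}=A_tB_j$ for $t\le j$. Hence
$$(Gb_l)_t=-\tau_lA_tB'_l\quad(t<l),\qquad (Gb_l)_t=\tau_lA'_lB_t\quad(t\ge l).\tag{6}$$
It follows that
$$\begin{gathered}|(Gb_l)_t|\le\tau_l,\qquad |G_{ll}-G_{l-1,l-1}|\le\tau_l,\\ 0\le G_{tj}\le\varepsilon\min(F_j,1-F_j),\qquad \textstyle\sum_j\mu_jG_{tj}\le1.\end{gathered}\tag{7}$$
For the second inequality, the difference is $\tau_l(A'_lB_l-A_{l-1}B'_l)$. The third comes from summing the first over $l\le j$ or over $l>j$. The last sum telescopes to $1-A'_1B_t-A_tB'_{r+1}$.

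Also, since $y\hat L/L=y+(y/L)(\hat L-L)$,
$$\mu_jy\le\hat\mu_j(y+\varepsilon|Z_j|)\qquad\text{if }0\le y\le\varepsilon\min(F_j,1-F_j).\tag{8}$$

The remainder term in our identity will be the vector
$$D=\sum_e\frac{b_e^TGb_e}{R_e}\,\frac{Gb_e}{L_e}-\sum_l\frac{Gb_l}{\theta_l}.\tag{9}$$

LEMMA 1. *Let $q_j=\mu_jG_{jj}$. Everywhere on $\Omega$, $|D_t|\le2\varepsilon$ for all $t$, and*
$$\sum_{i<l\le k}|\Delta D_l|\le8\varepsilon+4\varepsilon\sum_{i<j<k}q_j,\qquad 0\le i<k\le r+1.$$

PROOF. Let $p_l=\tau_lA'_lB'_l$. By (6), $b_l^TGb_l=\tau_l(1-p_l)$. For a data edge at $j$, (7) gives $G_{jj}/L_e\le\varepsilon$. Therefore
$$D_t=\sum_{l>t}\varepsilon_lp_lA_tB'_l-\sum_{l\le t}\varepsilon_lp_lA'_lB_t+\sum_jd_j\mu_jG_{tj},\tag{10}$$
where $|d_j|\le\varepsilon$ and $d_j$ does not depend on $t$. As $B'_l\le1/A_l$, for $1\le t\le r$ we have
$$\sum_{l>t}p_lA_tB'_l\le A_t\sum_{l>t}\frac{A_l-A_{l-1}}{A_l^2}\le A_t\sum_{l>t}\Big(\frac1{A_{l-1}}-\frac1{A_l}\Big)\le1.$$
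By this and its mirror image, the first two sums in (10) lie in $[0,\varepsilon]$. By (7), the absolute values of the terms of the third sum add up to at most $\varepsilon$. Thus $|D_t|\le2\varepsilon$, and the absolute values of all terms in (10) add up to at most $3\varepsilon$.

Now regard the term belonging to each cell or dose as a function of $t\in[i,k]$. Terms with $l\le i$ or $j\le i$ are multiples of $B_t$, so each has variation at most its absolute value at $i$. Terms with $l>k$ or $j\ge k$ are multiples of $A_t$, and are bounded likewise at $k$. Together these contribute at most $6\varepsilon$.

Each remaining dose term is unimodal in absolute value and has variation at most $2\varepsilon q_j$. Each remaining cell term has variation at most $2\varepsilon p_l(A_{l-1}B'_l+A'_lB_l)\le2\varepsilon p_l$. Finally, $p_l=(A_l-A_{l-1})B'_l$ and $q_j=A_j(B'_j-B'_{j+1})$, so
$$\sum_{i<l\le k}p_l-\sum_{i<j<k}q_j=A_kB'_k-A_iB'_{i+1}\le1.$$
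Adding the contributions gives the result. ∎

THEOREM 1. *If $f\in C^1(\Omega)$, and $f$ and $G\nabla f$ are bounded, then*
$$E\{(Z-D)f\}=E\{G\nabla f\}.$$
*In particular, $|EF_j-\hat F_j|\le2\varepsilon$ for every $j$.*

PROOF. Let $V=G\mathbf 1_t$, and let $\pi$ be the posterior density. We have $\partial_jG=-G(\partial_jQ)G$ and $\nabla(1/R_e)=-b_e/(R_eL_e)$. So $\operatorname{div}V$ is the $t$th coordinate of the first sum in (9). By (5), $V^T\nabla H=-Z_t$. Hence
$$\operatorname{div}(\pi fV)=\pi\{V^T\nabla f+(D_t-Z_t)f\}.$$
Replace $f$ by $f\prod_l\chi(\theta_l/h)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals 1 on $[2,\infty)$. The left side then integrates to zero. Since $|b_l^TV|\le\varepsilon\theta_l$, the derivative of the cutoff along $V$ is at most a constant times $\sum_l1\{\theta_l\le2h\}$. Letting $h\to0$ proves the identity. For the last assertion take $f=1$. ∎

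REMARK 1. Any further point which splits a cell into two parts of positive prior mass may be added as a dose with $N_j=0$. By (2), this changes neither $\varepsilon$ nor the values of $\hat F$ at the original doses. Theorems 1–3 thus apply to arbitrary finite-dimensional distributions of the posterior.

**3. Normal approximation of the posterior and of its random parameter vector.** We must show that $G$ is close to $\Sigma$. We use the principles of Thomson and Dirichlet:
$$c^TGc\le\sum_eh_e^2R_e\quad\text{if }c=\sum_eh_eb_e;\qquad\qquad G_{tt}\ge2U_t-U^TQU\quad\text{for all }U.\tag{11}$$
The first is the Cauchy–Schwarz inequality applied to $\sum h_eb_e^TGc$. The second follows by completing the square. Since $R_e$ is affine in $F$, Theorem 1 and (11) bound the second moment of one linear form in $Z$ in terms of other linear forms. We construct a class of forms on which this estimate closes.

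Fix $t\in\{1,\dots,r\}$, and put
$$s=s_t=\sigma_t+128\varepsilon,\qquad \eta=\varepsilon s.$$
Let $k$ be the first dose after $t$ with $\hat\mu_{t+1}+\cdots+\hat\mu_k\ge1/\eta$, or $r+1$ if there is none. Define $i\in[0,t)$ symmetrically. Call the cells $i<l\le k$ *inner* and the others *outer*.

Form $Q^*$ from $\hat Q$ by deleting the data edges at doses outside $[i,k]$, and by raising the resistance $\hat\tau_l$ of each outer cell to $\varepsilon\hat\theta_l$. Write $R^*_e$ and $\mu_j^*$ for the new coefficients, and define
$$u=(Q^*)^{-1}\mathbf 1_t,\qquad J_e=b_e^Tu/R_e^*,\qquad g_l=|J_l|,\qquad \iota_j=\mu_j^*u_j,$$
with $J_e=0$ on deleted edges.

Formulas (6) and (7) apply to $Q^*$ at $F=\hat F$. Thus $u_j$ and $g_l$ are nonincreasing as one moves away from $t$ on either side, and $g_l\le1$. Moreover, $g_l$ is constant on each of the two stretches of outer cells. The sum of the $\iota_j$ over the doses separated from $t$ by cell $l$ is at most $g_l$. We also have
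$$\begin{gathered}\sum_eJ_eb_e=\mathbf 1_t,\qquad \sum_eJ_e^2R_e^*=u_t,\qquad\sum_lg_lR_l^*=2u_t,\\ \sum_j\iota_j\le1,\qquad \varepsilon_e|J_e|\le\varepsilon.\end{gathered}\tag{12}$$
For a retained data edge at $j$, the last inequality holds because $\varepsilon_e|J_e|=u_j/\hat L_e$.

If $k\le r$, then $u_k/\eta\le\sum_{t<j\le k}\iota_j\le1$. So $u_k\le\eta$ in all cases, and likewise $u_i\le\eta$. Hence $U=(u-\eta)_+$ vanishes outside $(i,k)$, and $U^T\hat QU=U^TQ^*U\le u_t$. By (11),
$$u_t\le\sigma_t^2+2\eta\le s^2.\tag{13}$$

Let $\mathcal W$ be the class of random variables
$$W=\sum_eh_eb_e^TZ,\qquad h_e\text{ nonrandom},\quad |h_e|\le|J_e|.$$
It contains $Z_t$. Put $T=\sum_eJ_e^2R_e$ and $\Lambda=\sum_lg_l\tau_l$. By (11) and (12),
$$G_{tt}\le T,\qquad \hat T\le u_t,\qquad\hat\Lambda\le2u_t,\qquad T-\hat T\in\varepsilon\mathcal W,\qquad \Lambda-\hat\Lambda\in\varepsilon\mathcal W.\tag{14}$$

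LEMMA 2. *For all $W\in\mathcal W$, $\|W\|\le Cs$. In particular, $\|Z_t\|\le C(\sigma_t+\varepsilon)$.*

PROOF. Let $\mathcal W_0$ be the subclass in which $h$ is constant on each outer stretch. Let $\omega$ and $\omega_0$ be the suprema of $\|W\|$ over $\mathcal W$ and $\mathcal W_0$. Both are finite, as $Z$ is bounded. Since $\sum_{\rm outer}g_l\hat\theta_l=(u_i+u_k)/\varepsilon\le2s$, the outer cells contribute to any $W\in\mathcal W$ at most
$$\sum_{\rm outer}g_l(\theta_l+\hat\theta_l)\le4s+\sum_{\rm outer}g_l\Delta Z_l$$
in absolute value. The last sum and the remaining part of $W$ both lie in $\mathcal W_0$. Hence $\omega\le4s+2\omega_0$.

Take $W=c^TZ\in\mathcal W_0$, with $c=\sum h_eb_e$. By Theorem 1, (11), (13) and (14),
$$\|W\|^2\le s^2+\varepsilon\omega+\|W\|\,\|c^TD\|.\tag{15}$$
By Lemma 1, the data edges contribute at most $2\varepsilon$ to $|c^TD|$. The outer cells telescope and contribute at most $4\varepsilon$.

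On the inner cells to the right of $t$, the sequence $g_l$ is a nonnegative combination of indicators of intervals $(t,k']$, with total weight at most 1. Lemma 1 therefore gives
$$\sum_{t<l\le k}g_l|\Delta D_l|\le8\varepsilon+4\varepsilon\sum_{t<j<k}g_{j+1}q_j.$$
For $t<j<k$, (7) and the monotonicity of $g$ give $g_{j+1}G_{jj}\le T+\Lambda$. Also,
$$g_{j+1}Z_j=g_{j+1}Z_t+\sum_{t<l\le j}g_{j+1}\Delta Z_l$$
has norm at most $2\omega$. So (8) and (14) yield $\|g_{j+1}q_j\|\le\hat\mu_j(3s^2+4\varepsilon\omega)$. By the choice of $k$, these $\hat\mu_j$ sum to less than $1/\eta$. The cells on the left are treated in the same way, and we obtain
$$\|c^TD\|\le22\varepsilon+8(3s^2+4\varepsilon\omega)/s\le25s+\omega/4\le26s+\omega_0/2.$$
Now (15) gives $\omega_0^2\le2s^2+27s\omega_0+\omega_0^2/2$. Thus $\omega_0\le55s$ and $\omega\le114s$. ∎

LEMMA 3. *For all $t$ and $j$, $E|G_{tj}-\Sigma_{tj}|\le C\varepsilon(\sigma_t+\sigma_j+\varepsilon)$.*

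PROOF. We first prove that
$$E(T-G_{tt})\le C\eta.\tag{16}$$
By Lemma 2, $ET\le u_t+C\eta$, which suffices if $u_t\le\eta$. Otherwise $\{j:u_j>\eta\}$ is an interval of integers $(i',k')\subset(i,k)$ containing $t$. Define
$$U_j^-=\sum_{i'<l\le\min(j,t)}g_l\tau_l,\qquad U_j^+=\sum_{\max(j,t)<l\le k'}g_l\tau_l,\qquad U_j=\min(U_j^-,U_j^+).$$
All cells involved are inner. So $\hat U_j^-=u_j-u_{i'}$ for $i'\le j\le t$, and $\hat U_j^+=u_j-u_{k'}$ for $t\le j\le k'$. As $U_j^\pm-\hat U_j^\pm\in\varepsilon\mathcal W$, Lemma 2 gives
$$EU_t\ge u_t-C\eta,\qquad \|U_j\|\le u_j+C\eta\quad(i'<j<k').$$

Further, $U$ vanishes outside $(i',k')$ and $|\Delta U_l|\le g_l\tau_l$, so (8) applies with $y=U_j$. Consequently
$$U^TQU\le\sum_lg_l^2\tau_l+\sum_{i'<j<k'}\hat\mu_j\big(U_j^2+\varepsilon U_j|Z_j|\big).$$
Take expectations, using $\eta<u_j$, (12), and Lemma 2 at $t$ and at each $j$. This gives
$$E\,U^TQU\le u_t+C\eta+C\varepsilon\sum_j\iota_j(\sigma_j+\varepsilon).$$
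By (7), $\sigma_j^2$ is at most $\sigma_t^2$ plus the sum of the $\hat\tau_l$ between $t$ and $j$. Interchanging summations, we get $\sum\iota_j\sigma_j^2\le\sigma_t^2+\hat\Lambda\le3s^2$, and hence $\sum\iota_j\sigma_j\le\sqrt3\,s$. Now (11) gives $EG_{tt}\ge u_t-C\eta$, which proves (16).

To treat all entries, write $J^t$ for the flow constructed at $t$, and let $T_{tj}=\sum_eJ_e^tJ_e^jR_e$. By (11), the matrix $(T_{tj}-G_{tj})$ is positive semidefinite at every point of $\Omega$. So (16), (13) and the Cauchy–Schwarz inequality give
$$E|T_{tj}-G_{tj}|+|\hat T_{tj}-\Sigma_{tj}|\le C\varepsilon(s_ts_j)^{1/2}.$$
Finally, $\varepsilon_e|J_e^j|\le\varepsilon$, so $T_{tj}-\hat T_{tj}$ lies in the class $\varepsilon\mathcal W$ belonging to $t$. Its norm is at most $C\varepsilon s_t$. ∎

We recall the standard bounds for Stein's equation (Chen, Goldstein and Shao (2011), Lemma 2.4). The equation
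$$g'(y)-yg(y)=\phi(y)-\textstyle\int\phi\,d\mathcal N(0,1)$$
has a solution with $|g|\le(\pi/2)^{1/2}$ and $|g'|\le2$ if $\phi$ is continuous and $0\le\phi\le1$. It has a solution with $|g|\le2$, $|g'|\le1$ and $|g''|\le2$ if $\phi$ is smooth and $|\phi'|\le1$. These two classes of test functions determine the total variation distance $d_{TV}$ and the Wasserstein distance $d_W$.

THEOREM 2. *Let $r$, the positive masses $a_l$ and the responses be arbitrary. Let $\sum|c_j|=1$, $v=c^T\Sigma c$ and $\sigma_c=\sum|c_j|\sigma_j$. Then, under the posterior,*
$$d_{TV}\big(c^TF,\ \mathcal N(c^T\hat F,v)\big)\le C\varepsilon\sigma_c/v.$$
*In particular, $d_{TV}\big(F_j,\mathcal N(\hat F_j,\sigma_j^2)\big)\le C\varepsilon/\sigma_j$ for every $j$.*

PROOF. Put $Y=v^{-1/2}c^TZ$ and apply Theorem 1 to $f=g(Y)$. Then
$$E\{g'(Y)-Yg(Y)\}=v^{-1}E\{g'(Y)\,c^T(\Sigma-G)c\}-v^{-1/2}E\{g(Y)\,c^TD\}.$$
By Lemmas 1 and 3, the distance is at most $C(\varepsilon\sigma_c/v+\varepsilon^2/v+\varepsilon v^{-1/2})$. We may assume $\varepsilon\sigma_c/v\le1$. As $v^{1/2}\le\sigma_c$, the first term then dominates the other two. ∎

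We turn to the random parameter vector. Let $X_i$ be the unobserved cell containing the tolerance of subject $i$, and put $\nu_l=a_l+\#\{i:X_i=l\}$. Given the $X_i$, the vector $\theta$ has law $\mathrm{Be}(\nu)$. Monomials of degree $N$ in $\theta$ are linearly independent, so the mixing law is unique, and $\nu$ has the same law as the final vector of Bhattacharya (1981). Put
$$\bar F_j=(\nu_1+\cdots+\nu_j)/S,\qquad K_{jk}=F_{\min(j,k)}-F_jF_k,\qquad \Gamma=\Sigma-\hat K/S.$$
We have $(b_e^Tu)^2\le\hat L_e\sum(\Delta u_l)^2/\hat\theta_l$, the sum being over the cells which make up $L_e$. By (2), therefore,
$$u^T\hat Qu\le S\sum_l(\Delta u_l)^2/\hat\theta_l=S\,u^T\hat K^{-1}u.$$
Thus $\Gamma$ is positive semidefinite, and
$$\sigma_j^2\ge\hat F_j(1-\hat F_j)/S.\tag{17}$$

THEOREM 3. *Let $r$, the positive masses $a_l$ and the responses be arbitrary. Let $\sum|c_j|=1$, $Y=c^T(\bar F-\hat F)$, $v=c^T\Gamma c$ and $\bar\sigma=\varepsilon+\max_j\sigma_j$. Then $|EY^2-v|\le C\varepsilon\bar\sigma$. If $v>0$, then*
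$$d_W\big(v^{-1/2}Y,\ \mathcal N(0,1)\big)\le\frac{C\varepsilon}{v}\Big(\bar\sigma+\frac1{S\sqrt v}\Big).$$

PROOF. Given $F$ and the responses, the $X_i$ are independent. If subject $i$ belongs to the data edge $e$, then $X_i=l$ with probability $\theta_l/L_e$ for each cell $l$ in $L_e$. Up to an additive constant, $Y=S^{-1}\sum_ih(X_i)$, where $h(l)=\sum_{j\ge l}c_j$ and $|h|\le1$.

Let $\partial$ denote differentiation along $Gc$, and put $\rho(l)=\partial\log\theta_l$. By (7), $|\rho|\le\varepsilon$. For $g\in C^2$ and $f(F)=E\{g(Y)\mid F\}$,
$$\partial f=\sum_i\operatorname{Cov}\{g(Y),\rho(X_i)\mid F\}.$$
The same formula for the columns of $G$ shows that Theorem 1 applies to $f$. Expand $g$ about $Y-h(X_i)/S$, which is conditionally independent of $X_i$. Since $N\le S$, this gives
$$\big|\partial f-\kappa\,E\{g'(Y)\mid F\}\big|\le C\varepsilon S^{-1}\sup|g''|,\tag{18}$$
where
$$\kappa=S^{-1}\sum_i\operatorname{Cov}\{h(X_i),\rho(X_i)\mid F\}=\partial E(Y\mid F).$$

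Let $L_{ek}$ be the sum of those $\theta_l$ in $L_e$ with $l\le k$. Then
$$S\,E(\bar F_k\mid F)=\sum_{l\le k}a_l+\sum_{e\ \rm data}w_e\frac{L_{ek}}{L_e}=SF_k+(K\nabla H)_k,$$
because $(Kb_e)_k=L_{ek}-F_kL_e$ for every edge. The last expression and (5) show that $\hat\kappa=v$. The middle expression gives
$$\kappa=\frac1S\sum_kc_k\sum_{e\ \rm data}w_e\Big(\frac{\partial L_{ek}}{L_e}-\frac{L_{ek}}{L_e}\cdot\frac{\partial L_e}{L_e}\Big).$$
The three ratios here are bounded in absolute value by $\varepsilon$, 1 and $\varepsilon$. Each numerator is a difference of two coordinates of $F$ or of $Gc$. Apply to each ratio the inequality
$$|y/L-\hat y/\hat L|\le\big(|y-\hat y|+|y/L|\,|L-\hat L|\big)/\hat L.$$
By Lemmas 2 and 3, each bracket differs from its value at $\hat F$ by at most $C\varepsilon\bar\sigma/\hat L_e$ in mean absolute value. Equation (2), for $l=1$ and $l=r+1$, gives $\sum_{\rm data}w_e/\hat L_e\le2S$. Hence $E|\kappa-v|\le C\varepsilon\bar\sigma$.

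Since $E(F\mid\nu)=\bar F$, we have $E\{Yg(Y)\}=E\{f\,c^TZ\}$. Theorem 1, Lemma 1 and (18) now give
$$|E\{Yg(Y)-vg'(Y)\}|\le C\varepsilon\big(E|g(Y)|+\bar\sigma\sup|g'|+S^{-1}\sup|g''|\big).$$
Taking $g(y)=y$ and using $\|Y\|\le\|c^TZ\|\le C\bar\sigma$ proves the first claim. For the second, take $g(y)=g_1(v^{-1/2}y)$, where $g_1$ solves Stein's equation. Then divide by $v^{1/2}$, and use $v^{1/2}\le\bar\sigma$. ∎

**4. Asymptotics.** Put $\delta=\varepsilon/\min_j\sigma_j$. By Theorem 2, every $F_j$ is within $C\delta$ of its normal approximation, and every combination $c^TF$ is within $C\delta\sigma_c^2/v$. We now bound $\delta$ in terms of $M$ and $N$.

Fix $\gamma\in(0,\frac12)$. From here on, $C$ and the constants implied by $\asymp$ may depend on $\gamma$. Let $P_j=(a_1+\cdots+a_j)/M$, and let $F^0$ be a distribution function. We consider the conditions
$$\gamma\le P_1,\qquad P_r\le1-\gamma,\tag{19}$$
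$$\gamma\,\Delta P_l\le\Delta F_l^0\le\gamma^{-1}\Delta P_l,\qquad 1\le l\le r+1.\tag{20}$$
Write $\xi_j=m_j-N_jF_j^0$. Our condition on the responses is that, for all $i\le k$,
$$\Big|\sum_{j=i}^k\xi_j\Big|<\frac{\gamma^3M}{32}+\frac\gamma2\min\Big\{\sum_{j=i}^kN_j(P_j-P_i),\ \sum_{j=i}^kN_j(P_k-P_j)\Big\}.\tag{21}$$

LEMMA 4. *Under (19)–(21), $\gamma/4\le M\varepsilon_l\le4/\gamma$ for every cell $l$.*

PROOF. Multiply all $m_j$ and $n_j$ in (1) by $y\in[0,1]$. The maximizer $\hat F$ is continuous in $y$, and $\psi_l=a_l/(M\hat\theta_l)$ equals 1 at $y=0$. Suppose there is a first $y$ at which some $\psi_l$ reaches $\gamma/4$ or $4/\gamma$. At this $y$, (19) gives $\hat F_j,\,1-\hat F_j\ge\gamma^2/4$ for $1\le j\le r$. With $z=\hat F-F^0$, the equation $\nabla H=0$ reads
$$M(\psi_{j+1}-\psi_j)=y(\xi_j-N_jz_j)\{\hat F_j^{-1}+(1-\hat F_j)^{-1}\}.\tag{22}$$

Suppose $\psi_l=\gamma/4$. On each cell with $\psi<\gamma/2$, (20) gives $\Delta z\ge\gamma\Delta P/2$. So $z_l>0$ or $z_{l-1}<0$. Assume the former, and let $l,\dots,k$ be the longest run of such cells starting at $l$. Along it, $z_j>\gamma(P_j-P_l)/2$. As $z_{r+1}=0$, we have $k\le r$, and so $\psi_{k+1}\ge\gamma/2$.

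By (21), the sum of $\xi_j-N_jz_j$ over any subinterval of $[l,k]$ is less than $\gamma^3M/32$. The weight in braces in (22) is a sum of two positive monotone sequences, each at most $4/\gamma^2$. Summation by parts gives $\psi_{k+1}-\psi_l<\gamma/4$, a contradiction. If $z_{l-1}<0$, the same argument runs to the left.

If instead $\psi_l=4/\gamma$, use the cells with $\psi>2/\gamma$, on which $\Delta z\le-\gamma\Delta P/2$. The argument with signs reversed shows that $\psi$ falls by less than $\gamma/4$ on leaving the run, whereas it must fall by at least $2/\gamma$. ∎

For $M\le N$, put $\lambda=(M/N)^{1/2}$. Call the design *evenly spread* if
$$\gamma N\lambda\le\sum_{k:\,|P_k-P_j|\le\lambda}N_k\le\gamma^{-1}N\lambda\qquad\text{for every }j.$$
This allows a different dose for each subject.

THEOREM 4. *Assume (19). In (b) and (c), assume also (20).*

(a) *If $M\ge\gamma N$, then $\delta\le CM^{1/2}/\min_la_l$, whatever the responses.*

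(b) *For every design, (21) implies $\delta\le C(M+N)^{1/2}/M$. If the responses are generated independently from $F^0$, then (21) fails with probability at most $2\exp\{-M^2/(CN)\}$.*

(c) *If $M\le N$ and the design is evenly spread, then (21) implies*
$$\sigma_j\asymp(MN)^{-1/4}\quad\text{for all }j,\qquad\delta\le C(N/M^3)^{1/4}.$$
*If in addition $N^{1/3}\le M\le N/C$, it also implies that the Wasserstein distance in Theorem 3 is at most $C(N/M^3)^{1/4}$ for each coordinate $\bar F_j$. For evenly spread designs, (21) fails under $F^0$ with probability at most $2N^2\exp\{-(M^3/N)^{1/2}/C\}$.*

PROOF. (a) Clearly $\varepsilon\le1/\min a_l$. By (2), $\hat\theta_1\ge a_1/S$ and $\hat\theta_{r+1}\ge a_{r+1}/S$, and both are at least $1/C$. Now use (17).

(b) Lemma 4 and (17) give the bound on $\delta$. If (21) fails, then $|\sum_{j\le k}\xi_j|\ge\gamma^3M/64$ for some $k$. We apply the inequality of Hoeffding (1963) in its maximal form: for $n$ independent centered Bernoulli variables, some partial sum reaches $b$ in absolute value with probability at most $2e^{-2b^2/n}$.

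(c) By Lemma 4, $\hat\tau_l\asymp\Delta P_l/M$ and $\hat\mu_j\asymp N_j$. The vector $U_j=\{1-|P_j-P_t|/(\gamma\lambda)\}_+$ vanishes at $0$ and $r+1$. It satisfies $|\Delta U_l|\le\Delta P_l/(\gamma\lambda)$ and $\sum|\Delta U_l|=2$. Optimizing (11) over multiples of $U$ gives
$$\sigma_t^{-2}\le U^T\hat QU\le C(M/\lambda+N\lambda)\le C(MN)^{1/2}.$$
For the reverse bound, send a unit flow from $t$ along the cells to the doses with $|P_j-P_t|\le\lambda$. Divide it among their data edges in proportion to $1/\hat R_e$. Then (11) gives
$$\sigma_t^2\le C\{\lambda/M+1/(N\lambda)\}\le C(MN)^{-1/2}.$$
As $\varepsilon\le C/M$, the bound on $\delta$ follows. If $N^{1/3}\le M\le N/C$ with $C$ large, then $\Gamma_{jj}\asymp\bar\sigma^2\asymp(MN)^{-1/2}$ and $\Gamma_{jj}\ge1/S$. Theorem 3 gives the claim about $\bar F_j$.

Finally, an interval of length $d\ge\lambda$ on the $P$ scale contains at most $2Nd/\gamma$ subjects. Consider a run of doses with $n\ge1$ subjects. If $n\ge4N\lambda/\gamma$, at most half of them lie within $\gamma n/(4N)$ of a given end of the run. If not, $n^2/N\le CM$. In both cases the right side of (21) is at least $(M+n^2/N)/C$. Now
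$$(M+n^2/N)^2/n\ge(M^3/N)^{1/2},$$
and runs of doses determine at most $N^2$ nonempty sets of subjects. Hoeffding's inequality finishes the proof. ∎

REMARK 2. In the setting of Bhattacharya (1981), $r$ is fixed and all $a_l$ and $N_j$ are proportional to $N$. Then $\varepsilon\asymp N^{-1}$ and $\bar\sigma\asymp N^{-1/2}$, uniformly over *all* responses. Theorem 3 gives an error $O(N^{-1/2})$ in every direction in which $Nv$ stays away from zero. In directions with $Nv\to0$, it gives $NEY^2\to0$.

Suppose also, as he does, that $N^{-1/2}(m_j-N_jP_j)$ converges for each $j$. The implicit function theorem, applied to $N^{-1}\nabla H=0$, then shows that $N^{1/2}(\hat F-P)$ and $N\Gamma$ converge. The asymptotic normality in his Theorem 3 follows by the Cramér–Wold device.

REMARK 3. The order of the bound in Theorem 2 is attained. Give $n$ subjects to each occupied dose, and take $m_j=N_jP_j$. Then $\hat F=P$ and $\varepsilon=1/M$, and (20) and (21) hold with $F^0=P$. Let $t$ be an empty dose between two occupied ones, with $a_t=a$ and $a_{t+1}=2a$, where $a$ is a positive integer of order $M^2/n$. Consider
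$$c^TF=(2\theta_t-\theta_{t+1})/6.$$
Here $c^T\hat F=0$, and (4) gives $v=a/(6M^2)$. By (7), $\sigma_c^2\le C/n$. So $\sigma_c^2/v$ is bounded, and the bound of Theorem 2 is of order $a^{-1/2}$.

The likelihood does not involve $\theta_t/(\theta_t+\theta_{t+1})$, which therefore keeps its $\mathrm{Beta}(a,2a)$ prior law. Hence $c^TF\le0$ has the same probability as the event that a sum of $a$ independent copies of $2\zeta_1-\zeta_2-\zeta_3$ is nonpositive, where the $\zeta_i$ are independent standard exponentials. This variable has variance 6 and third cumulant 12. By the one-term Edgeworth expansion (Feller (1971), Section XVI.4), the probability is
$$\tfrac12+(108\pi a)^{-1/2}+o(a^{-1/2}).$$
For $a=1$ it is $5/9$. The normal approximation gives $1/2$.

With two occupied doses, $a^{-1/2}\asymp N^{1/2}/M$. With occupied doses equally spaced on the $P$ scale at a distance of order $\lambda$, we have $n\asymp(MN)^{1/2}$ and $a^{-1/2}\asymp(N/M^3)^{1/4}$. Thus, for combinations with $\sigma_c^2/v$ bounded, the error orders given by Theorem 4(b) and (c) are sharp when $M\le N$. The approximation can fail at $M\asymp N^{1/2}$ and $M\asymp N^{1/3}$, respectively. For random responses, part (c) requires $M$ to exceed $N^{1/3}$ by a factor of order $(\log N)^{2/3}$. We have not determined whether that factor is necessary.
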